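\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}

\begin{document}

\title{Exact Fixed-Time Inverse-Optimal Consensus of Unknown Fully Actuated Leader--Follower Systems: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when unknown nonlinear followers can reach exact consensus with a leader in a fixed time and keep it. The followers are first order and fully actuated, with known input matrices and unknown locally Lipschitz drifts. The leader moves in a known box with a known speed bound. Measurements are exact, and inputs are unsaturated and may be discontinuous. A class of drifts is called certifiable if approximate knowledge of a member along some curve of finite length bounds that member on the operating region. For every such class and every deadline, one distributed controller makes the consensus and critic-weight errors exactly zero from the deadline on. This holds for all initial conditions and all leader-rooted digraphs, with gains that stay bounded along each solution and with no excitation hypothesis. After an exploration phase, the inputs form an open-loop Nash equilibrium of constructed nonnegative costs on the true dynamics. Neural models with unrestricted output weights and a residual of known size are certifiable. Conversely, for constant formation offsets, certifiability is necessary for every causal controller of finite authority that tolerates small perturbations of the drift, even a centralized one. For unrestricted drifts, any prescribed accuracy is attained by the deadline, and such controllers can guarantee exact consensus if and only if the state is scalar.
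\end{abstract}

\section{Introduction}

A fixed-time controller removes an error within a time that is bounded uniformly over the initial conditions \cite{Polyakov}. This is demanding in a leader--follower network of unknown nonlinear agents, because the leader keeps moving after the deadline. A follower must hold zero error at states it has never visited. It cannot wait for a new error to reveal that its gain is too small.

Learning-based designs approach the problem with three tools. Inverse-optimal control builds a cost around a prescribed Lyapunov function \cite{Haddad}. Integral concurrent learning identifies the drift from stored data \cite{Parikh}. A critic with a non-Lipschitz update law learns the value function in fixed time \cite{Kokolakis}. Vu and Doan \cite[Thm.~4]{VuDoan} combined these tools and concluded that the consensus and critic-weight errors enter a residual set in fixed time. Their theorem presupposes finite excitation, an informative replay stack, confinement of the trajectories to a compact set, and a priori bounds on the composite Lyapunov function and its derivative. These bounds enter the settling time. The predefined-time network result \cite{VuDoanP} and the later single-system result \cite{Vu} also end in a residual set.

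Several other lines of work are closely related. Exact fixed-time consensus is known when bounds on the uncertainty are given \cite{Defoort}. Without such bounds, funnel and barrier controllers confine the error to a prescribed neighborhood \cite{Ilchmann,Bechlioulis,Cruz}, and recent adaptive designs add asymptotic convergence \cite{Golestani}. Gains that diverge at the deadline remove the error at that instant, but the control law ends there \cite{Song}. Exact fixed-time adaptive tracking is available for linear plants under interval excitation \cite{Paul}. A recent survey finds that estimation and approximation errors often reduce exact guarantees to practical ones \cite{Bingol}.

The remaining question is how much must be known about the drifts to avoid this loss. Xie and Guo studied a question of this kind for discrete-time stabilization \cite{XieGuo}. We know of no earlier answer for exact fixed-time tracking, even for a single follower.

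This paper makes four contributions. They concern first-order fully actuated followers with known input matrices, exact measurements and unsaturated, possibly discontinuous inputs, and a leader with known position and speed bounds. First, a certification procedure bounds any drift from a certifiable class within a preassigned time (Theorem~\ref{thm:cert}). Second, a nonnegative inverse-optimal cost is constructed on the true dynamics, and a critic whose basis spans the prescribed value function converges exactly (Theorems~\ref{thm:opt} and~\ref{thm:critic}). Third, the practical conclusion of \cite[Thm.~4]{VuDoan} is strengthened to global exact consensus for certifiable classes, at a deadline independent of the plant and the graph (Theorem~\ref{thm:main}). This covers the neural model of \cite{VuDoan} with a nonzero residual of known size. If that size is unknown, any prescribed accuracy is still attained. Fourth, for constant offsets, certifiability is shown to be necessary for all causal controllers of finite authority that tolerate small perturbations (Theorem~\ref{thm:iff}).

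The design uses several classical devices: a barrier term \cite{Ilchmann}, an auxiliary sliding variable that starts at zero \cite{Utkin}, a sign-based distributed estimator \cite{Cao}, a search through countably many candidates \cite{Martensson}, and a time scale that contracts toward the deadline \cite{Song}. The new elements are the use of exact sliding along a curve as a certificate and the matching converse.

\noindent\textit{Notation:}
For vectors, $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ are the maximum, $\ell^1$ and Euclidean norms. For matrices, $|\cdot|$ is the induced maximum norm and $\dagger$ denotes the pseudoinverse. The locally Lipschitz maps $\R^n\to\R^n$ form the set $\Lip$, and $|f|_K:=\sup_{x\in K}|f(x)|$. A \emph{curve} is a Lipschitz map $\gamma:[0,1]\to\R^n$, and $|f|_\gamma:=|f|_{\gamma([0,1])}$. The map $\sat_c$ clips each component to $[-c,c]$, and $\dz_cv:=v-\sat_cv$. The componentwise sign with value $[-1,1]$ at zero is $\Sgn$, and $\sig^a(y):=|y|^a\sgn y$. Solutions of differential inclusions are locally absolutely continuous, and every claim applies to all solutions.

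\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Followers $1,\dots,N$ communicate over a digraph with weights $a_{ij},b_i\ge0$ and $a_{ii}=0$. Follower $i$ hears follower $j$ if $a_{ij}>0$, and hears the leader if $b_i>0$. Put $\kappa_i:=b_i+\sum_ja_{ij}$ and $\mathcal H:=\operatorname{diag}(\kappa_i)-[a_{ij}]$.

\begin{assumption}[Rooted graph]\label{as:graph}
A directed path leads from the leader to every follower.
\end{assumption}

Then $\mathcal H$ is a nonsingular M-matrix, so its inverse has nonnegative entries \cite[Ch.~6]{Berman}. Hence $q:=\mathcal H^{-1}\mathbf 1$ has positive entries. Let $\bar q:=\max_iq_i$. The vector $q$ appears only in the analysis.

\begin{lemma}[Weighted maximum principle]\label{lem:max}
Let $y(t)\in\R^N$ be locally absolutely continuous, and let $Y:=\max\{0,y_1/q_1,\dots,y_N/q_N\}$. For almost every $t$ with $Y(t)>0$, some index $i$ satisfies
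\[
(\mathcal Hy)_i\ge Y,\qquad \dot Y=\dot y_i/q_i .
\]
\end{lemma}

\begin{proof}
The function $Y$ is locally absolutely continuous. Take an interior time at which $y$ and $Y$ are differentiable, and an index with $y_i=q_iY$. The nonnegative function $Y-y_i/q_i$ vanishes there, so its derivative is zero. Since $y_j\le q_jY$ for all $j$, we have $(\mathcal Hy)_i\ge Y(\mathcal Hq)_i=Y$.
\end{proof}

\begin{lemma}[Fixed-time comparison \cite{Polyakov}]\label{lem:fxt}
Let $Y\ge0$ be locally absolutely continuous, with $\dot Y\le-aY^\mu-bY^\nu$ almost everywhere, where $a,b>0$ and $0<\mu<1<\nu$. Then $Y$ vanishes after a time of at most $1/[a(1-\mu)]+1/[b(\nu-1)]$.
\end{lemma}

\subsection{Problem Formulation}

The leader has state $x_0(t)\in\R^n$, and the followers obey
\begin{equation}\label{eq:plant}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i\in\R^n,\ u_i\in\R^m .
\end{equation}
Given formation offsets $h_i(t)$, define
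\[
\tilde x_i:=x_i-x_0-h_i,\qquad
e_i:=\sum_ja_{ij}(\tilde x_i-\tilde x_j)+b_i\tilde x_i .
\]
The network is \emph{in consensus} on an interval if every $\tilde x_i$ is identically zero there. All followers start at $t=0$.

\begin{assumption}[Leader and offsets]\label{as:leader}
A compact box $\X\subset\R^n$ with nonempty interior and a number $\beta>0$ are known. The leader is \emph{admissible}, meaning that it is Lipschitz, stays in $\X$, and has $|\dot x_0|\le\beta$ almost everywhere. Each $h_i$ is bounded, Lipschitz and known to follower $i$.
\end{assumption}

The \emph{operating region} $\Omega_i$ is the closure of $\bigcup_{t\ge0}(\X+h_i(t))$. Follower $i$ is not assumed to start or remain in $\Omega_i$.

\begin{assumption}[Followers]\label{as:plant}
The drift $f_i\in\Lip$ is unknown. The matrix $g_i$ is known, locally Lipschitz, and of rank $n$ on $\R^n$.
\end{assumption}

Prior knowledge of a drift is a nonempty class $\F\subset\Lip$. Its $\delta$-perturbation is
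\[
\F^\delta:=\{f+\varepsilon:\ f\in\F,\ \varepsilon\in\Lip,\ |\varepsilon|_{\R^n}\le\delta\}.
\]

\begin{definition}[Certifiable class]\label{def:cert}
Let $\Omega$ be compact. The class $\F$ is \emph{certifiable} on $\Omega$ if there is a margin $\delta>0$ such that every $f\in\F$ has a curve $\gamma$ and a number $M$ with
\begin{equation}\label{eq:cert}
f'\in\F,\quad |f'-f|_\gamma\le\delta
\quad\Longrightarrow\quad |f'|_\Omega\le M .
\end{equation}
A curve $\gamma$ is \emph{norming} for $\F$ on $\Omega$ if, for some $C>0$,
\begin{equation}\label{eq:norm}
|f|_\Omega\le C(1+|f|_\gamma)\qquad\text{for all }f\in\F .
\end{equation}
\end{definition}

A class with a norming curve is certifiable. The converse holds if $\F$ is closed under multiplication by scalars in $[0,1]$. To see this, take the curve in \eqref{eq:cert} that belongs to the zero drift, and apply \eqref{eq:cert} to $\delta f/(\delta+|f|_\gamma)$.

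\begin{remark}[Scope of the model]
A leader $\dot x_0=f_0(x_0)$ on a compact region, as in \cite{VuDoan}, is admissible for suitable $\X$ and $\beta$. The rank condition replaces the feasibility assumption of \cite{VuDoan}, which concerns the stacked inputs of a follower and its neighbors. Here each follower sets only its own input. A follower can rest at $x$ under every small constant perturbation of its drift only if $g_i(x)$ has rank $n$.
\end{remark}

\section{Fixed-Time Certification of the Unknown Dynamics}

This section gives examples of certifiable classes and then shows how a follower obtains a bound on its drift within a preassigned time.

\begin{proposition}[Examples]\label{prop:ex}
Let $\Omega$ be compact and $\bar\varepsilon\ge0$. The classes (a)--(c) have norming curves on $\Omega$.

\emph{(a)} For a fixed locally Lipschitz basis $\sigma:\R^n\to\R^P$, the class $\mathcal N(\sigma,\bar\varepsilon)$ of all $f\in\Lip$ with $|f-W^\top\sigma|_\Omega\le\bar\varepsilon$ for some $W\in\R^{P\times n}$.

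\emph{(b)} For a real-analytic $\sigma:\R^n\times\R^Q\to\R^P$ and a compact $\Theta\subset\R^Q$, the class $\bigcup_{\omega\in\Theta}\mathcal N(\sigma(\cdot,\omega),\bar\varepsilon)$.

\emph{(c)} The class of all sums $f(x)=\sum_{l=1}^n\varphi_l(x_l)$ with locally Lipschitz $\varphi_l:\R\to\R^n$. For $n=1$ this is all of $\Lip$.

\emph{(d)} If $n\ge2$ and $\Omega$ has nonempty interior, no class containing all Gaussian neurons $a\exp(-\|x-c\|^2/\varrho^2)$, with $a,c\in\R^n$ and $\varrho>0$, is certifiable on $\Omega$. In particular, $\Lip$ is not.
\end{proposition}

Part (a) is the model of \cite{VuDoan}, with no bound on the weights. Part (b) includes $\tanh$ networks of any fixed depth, with hidden weights in a known compact set and unrestricted output weights.

\begin{proof}
(a) Delete components of $\sigma$ until the remaining ones are linearly independent on $\Omega$. Choose Fekete points $\xi_1,\dots,\xi_P\in\Omega$, that is, points maximizing $|\det[\sigma(\xi_1),\dots,\sigma(\xi_P)]|$. The maximum is positive. By Cramer's rule, $\sigma(x)=\sum_lc_l(x)\sigma(\xi_l)$, where the $c_l$ are locally Lipschitz and $|c_l|\le1$ on $\Omega$. Therefore
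\begin{equation}\label{eq:interp}
\Big|f-\sum_lc_l\,f(\xi_l)\Big|_\Omega\le(P+1)\bar\varepsilon ,
\end{equation}
and every curve through the $\xi_l$ is norming.

(b) See Appendix~\ref{app:analytic}.

(c) Fix a point $a$ in a box containing $\Omega$. Let $a^{(l)}$ be $a$ with its $l$th coordinate replaced by $x_l$. Then $f(x)=\sum_lf(a^{(l)})-(n-1)f(a)$. A curve covering the $n$ axis-parallel segments of the box through $a$ is norming, with $C=2n-1$.

(d) The class contains zero. The image of a curve is compact and has measure zero, so it misses some $c\in\Omega$. For every $a$, a sufficiently narrow neuron centered at $c$ has norm at most $\delta$ on the curve and value $a$ at $c$. Thus \eqref{eq:cert} fails at $f=0$.
\end{proof}

Fix a base point $x^\circ$. A \emph{test} is a quadruple $(\gamma,\hat f,\rho,M)$, where $\gamma$ is a curve that starts and ends at $x^\circ$, $\hat f\in\Lip$, and $\rho,M>0$. A sequence of tests $(\gamma_j,\hat f_j,\rho_j,M_j)_{j\ge1}$ \emph{covers} $f$ if
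\[
|f-\hat f_j|_{\gamma_j}<\rho_j\quad\text{for infinitely many }j .
\]
It is \emph{sound} for $f$ on $\Omega$ if, for every $j$,
\[
|f-\hat f_j|_{\gamma_j}\le\rho_j\quad\Longrightarrow\quad|f|_\Omega\le M_j .
\]

\begin{lemma}[Existence of tests]\label{lem:tests}
\emph{(a)} If $\F$ is certifiable on $\Omega$ with margin $\delta$, then one sequence of tests covers and is sound for every member of $\F^{\delta/4}$.

\emph{(b)} If $\F$ has a norming curve on $\Omega$, then one sequence of tests is sound for every member of $\F$ and covers every member of $\Lip$.
\end{lemma}

\begin{proof}
Enlarging a curve preserves \eqref{eq:cert} and \eqref{eq:norm}, so all curves may be taken to start and end at $x^\circ$. For (b), use the tests $(\gamma,0,2^j,C(1+2^j))$.

For (a), let $\gamma_f$ and $M_f$ be given by \eqref{eq:cert}. The sets $\{f':|f'-f|_{\gamma_f}<\delta/4\}$, $f\in\F$, cover $\F$. They are open for locally uniform convergence. This topology on $C(\R^n,\R^n)$ has a countable base, so countably many of the sets, with centers $f^1,f^2,\dots$, already cover $\F$. List the tests
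\[
(\gamma_{f^l},\ f^l,\ \delta/2,\ M_{f^l}+\delta/4)
\]
so that each occurs infinitely often.

Let $f=f'+\varepsilon$ with $f'\in\F$ and $|\varepsilon|_{\R^n}\le\delta/4$. For some $l$ we have $|f'-f^l|_{\gamma_{f^l}}<\delta/4$, so $f$ is covered. For any $l$ with $|f-f^l|_{\gamma_{f^l}}\le\delta/2$, we have $|f'-f^l|_{\gamma_{f^l}}\le\delta$. Hence $|f|_\Omega\le M_{f^l}+\delta/4$.
\end{proof}

The tests in (b) are explicit once $\gamma$ and $C$ are known. Part (a) is an existence statement.

Fix an accuracy $\Delta>0$. Follower $i$ tracks a reference $r$ of its own choosing, using a model $\hat f\in\Lip$ and a gain $k\ge0$. With $s:=x_i-r$ and $\Gamma_l(s):=s_l/(\Delta-|s_l|)$, its input is
\begin{equation}\label{eq:u}
u_i\in g_i^\dagger(x_i)\big[\dot r-\hat f(x_i)-k\Sgn(s)-\Gamma(s)\big].
\end{equation}
Writing $d:=f_i-\hat f$, we obtain
\begin{equation}\label{eq:s}
\dot s\in d(r+s)-k\Sgn(s)-\Gamma(s).
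\end{equation}

\begin{lemma}[Local tracking]\label{lem:inner}
Let $I$ be $[t_0,t_1]$ with $t_1>t_0$, or $[t_0,\infty)$. Let $r$ be bounded and Lipschitz on $I$, let $k\ge0$ be bounded and continuous, and let $|s(t_0)|<\Delta$. Let $D$ be the supremum of $|d|$ over the closed $\Delta$-neighborhood of $r(I)$. Then solutions of \eqref{eq:s} exist, all extend to $I$, and the following hold.

\emph{(a)} $|s(t)|\le\max\{|s(t_0)|,\Delta D/(1+D)\}<\Delta$.

\emph{(b)} If $k>0$ is constant and $k\ge2D$, then $s(t)=0$ for $t\ge t_0+2\Delta/k$.

\emph{(c)} If $s(t_0)=0$ and $|d(r(t))|<k(t)$ on $I$, then $s\equiv0$.

\emph{(d)} If $s\equiv0$ on $I$, then $|d(r(t))|\le k(t)$ on $I$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

By (c) and (d), a follower can carry out a test by trying to slide along its curve. To finish on time, it gives successive tests geometrically shrinking intervals.

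Fix a deadline $T>0$ and a number $\eta>0$, and put $\theta:=T/3$. Follower $i$ picks any $z_i^\circ\in\X$, the base point $x^\circ:=z_i^\circ+h_i(2\theta)\in\Omega_i$, and a sequence of tests. It applies \eqref{eq:u} in three stages.

\emph{S1.} On $[0,\theta]$, the reference moves at constant velocity from $x_i(0)$ to $x^\circ$, with $\hat f=0$ and $k=0$.

\emph{S2.} Lap $j=1,2,\dots$ has length $\tau_j:=2^{-j}\theta$ and ends at $t_j:=2\theta-\tau_j$. During its first half, $r=x^\circ$, $\hat f=0$ and $k=4\Delta/\tau_j$. During its second half, $r$ runs through $\gamma_j$ with linearly rescaled time, $\hat f=\hat f_j$ and $k=\rho_j$. The lap is \emph{passed} if $s\equiv0$ on its second half. The stage ends with the first passed lap $j_*$.

\emph{S3.} From $t_{j_*}$ on, $\hat f=0$ and $k=M_{j_*}+\eta$. The reference equals $x^\circ$ until $2\theta$ and $z_i+h_i$ afterward. The signal $z_i$ starts from $z_i(2\theta)=z_i^\circ$ and is generated by \eqref{eq:z} below.

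The reference is continuous across all stages, and $s(0)=0$.

\begin{theorem}[Fixed-time certification]\label{thm:cert}
Let Assumptions~\ref{as:leader} and~\ref{as:plant} hold. If the tests cover $f_i$, then some lap is passed, so that $t_{j_*}<2\theta$ and $s(t_{j_*})=0$. If they are also sound for $f_i$ on $\Omega_i$, then the model and gain of S3 satisfy
\begin{equation}\label{eq:margin}
|f_i-\hat f|_{\Omega_i}<k .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inner}(a), the solution exists with $|s|<\Delta$ through S1 and any finite number of laps. Let $D^\circ$ be the maximum of $|f_i|$ over $|x-x^\circ|\le\Delta$. Since the tests cover $f_i$, some $j$ satisfies both $4\Delta/\tau_j\ge2D^\circ$ and $|f_i-\hat f_j|_{\gamma_j}<\rho_j$. If this lap is reached, Lemma~\ref{lem:inner}(b) gives $s=0$ at its midpoint. Lemma~\ref{lem:inner}(c) then shows that it is passed. Thus $j_*\le j$.

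Lemma~\ref{lem:inner}(d), applied to the second half of lap $j_*$, gives $|f_i-\hat f_{j_*}|_{\gamma_{j_*}}\le\rho_{j_*}$. Soundness yields $|f_i|_{\Omega_i}\le M_{j_*}<k$.
\end{proof}

\begin{remark}[Integral identification lowers the gain]\label{rem:id}
For the class $\mathcal N(\sigma,\bar\varepsilon)$, let the norming curve pause at each Fekete point $\xi_l$. During the corresponding interval $I_l$ of the passed lap, the follower is at rest. Hence $f_i(\xi_l)$ is minus the mean of $g_iu_i$ over $I_l$. By \eqref{eq:interp}, inequality \eqref{eq:margin} also holds for
\[
\hat f=\sum_lc_l\,f_i(\xi_l),\qquad k=(P+1)\bar\varepsilon+\eta .
\]
The later proofs use soundness only through \eqref{eq:margin}, so S3 may use this pair. The final gain $k$ is then independent of the unknown weights.
\end{remark}

\section{Distributed Inverse-Optimal Control}

\subsection{Construction of the Cost on the True Dynamics}

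Define the velocity of follower $i$ relative to its offset, and the mean velocity of its neighbors, by
\begin{align*}
v_i&:=f_i(x_i)+g_i(x_i)u_i-\dot h_i,\\
w_i&:=\kappa_i^{-1}\Big(\sum_ja_{ij}v_j+b_i\dot x_0\Big).
\end{align*}
Then $\dot e_i=\kappa_i(v_i-w_i)$. As in \cite{VuDoan}, the designer prescribes the value function. The next assumption restricts only this design choice.

\begin{assumption}[Prescribed value function]\label{as:value}
We have $V_i^*=W_i^{*\top}\phi_i$, where $\phi_i\in C^1(\R^n,\R^{N_c})$ has linearly independent components and $\phi_i(0)=0$. For a continuous, strictly increasing $\psi_i$ with $\psi_i(0)=0$,
\[
\sgn(e_l)\,\partial_lV_i^*(e)\ge\psi_i(|e_l|)\qquad\text{for all }e\text{ and }l .
\]
\end{assumption}

Examples are $\frac12\|e\|^2$ and $\sum_l(|e_l|^{1+\mu}+|e_l|^{1+\nu})$ with $0<\mu<1<\nu$. Put $p_i:=\kappa_i\nabla V_i^*(e_i)$. By continuity, $\partial_lV_i^*$ vanishes where $e_l=0$. Hence $\Sgn(p_i)=\Sgn(e_i)$.

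For a bounded measurable weight $\beta_i(t)\ge\beta$, let $J_i:=\int_{2\theta}^\infty\ell_i\,dt$, where
\begin{equation}\label{eq:cost}
\begin{aligned}
\ell_i:={}&\beta_i|p_i|_1+\tfrac14\|p_i\|^2+p_i^\top w_i\\
&+\|\dz_{\beta_i}v_i\|^2+2\|\dz_\beta w_i\|^2 .
\end{aligned}
\end{equation}
Effort is thus measured by the part of the velocity that exceeds a threshold. Cross terms are standard in inverse optimality \cite{Haddad}, and neighbor terms were used in \cite{Liu} to obtain distributed Nash policies for linear agents.

\begin{theorem}[Local inverse optimality]\label{thm:opt}
Let Assumptions~\ref{as:graph}--\ref{as:value} hold, and let $w_i$ be a given locally bounded measurable signal. Then
\begin{equation}\label{eq:pos}
\ell_i\ge\tfrac18\|p_i\|^2+\|\dz_{\beta_i}v_i\|^2 .
\end{equation}
Every locally bounded input for which $x_i$ exists on $[2\theta,\infty)$ satisfies
\begin{equation}\label{eq:value}
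J_i\ge V_i^*(e_i(2\theta))+2\int_{2\theta}^\infty\|\dz_\beta w_i\|^2dt .
\end{equation}
Equality holds if $e_i\to0$ and, almost everywhere,
\begin{equation}\label{eq:policy}
v_i\in-\tfrac12p_i-\beta_i\Sgn(e_i).
\end{equation}
\end{theorem}

\begin{proof}
Split $w_i=\sat_\beta w_i+\dz_\beta w_i$. Young's inequality gives
\[
p_i^\top w_i\ge-\beta|p_i|_1-\tfrac18\|p_i\|^2-2\|\dz_\beta w_i\|^2,
\]
which proves \eqref{eq:pos}. Since $\dot V_i^*=p_i^\top(v_i-w_i)$, splitting $v_i$ at level $\beta_i$ yields
\begin{equation}\label{eq:square}
\begin{aligned}
\ell_i+\dot V_i^*={}&\|\dz_{\beta_i}v_i+\tfrac12p_i\|^2
+\big(\beta_i|p_i|_1+p_i^\top\sat_{\beta_i}v_i\big)\\
&+2\|\dz_\beta w_i\|^2 .
\end{aligned}
\end{equation}
The first two terms on the right are nonnegative, and both vanish under \eqref{eq:policy}. Integration gives the equality claim.

For \eqref{eq:value}, we may assume $J_i<\infty$. By \eqref{eq:pos} and $\|p_i\|\ge\kappa_i\psi_i(|e_i|)$, the error tends to zero along a sequence of times going to infinity. Integrate \eqref{eq:square} up to these times and pass to the limit.
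\end{proof}

\subsection{Exact Fixed-Time Critic Learning}

Along any absolutely continuous path $e(\cdot)$ on $[0,1]$, the cross weight $p_i$ of the cost satisfies
\[
W_i^{*\top}\big[\phi_i(e(1))-\phi_i(e(0))\big]
=\kappa_i^{-1}\int_0^1p_i(e)^\top\dot e\,d\tau .
\]
This relation contains no drift. Replay samples can therefore be computed along chosen paths, as in Bellman-error extrapolation \cite{Kamalapurkar}.

By linear independence, there are points $e^{(1)},\dots,e^{(N_c)}$ for which the vectors $\Phi_j:=\phi_i(e^{(j)})$ form a basis. Let $R_j$ be the right side above for the segment from $0$ to $e^{(j)}$. Put $\alpha_i:=\lambda_{\min}(\sum_j\Phi_j\Phi_j^\top)>0$ and $B_j:=\hat W_i^\top\Phi_j-R_j$. We use the two-power replay law of \cite{VuDoan}:
\begin{equation}\label{eq:critic}
\begin{aligned}
\dot{\hat W}_i&=-\chi_i\sum_j\Phi_j\big[\sig^{1/2}(B_j)+\sig^{3/2}(B_j)\big],\\
\chi_i&:=2(1+N_c^{1/4})/(\alpha_i\theta).
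\end{aligned}
\end{equation}

\begin{theorem}[Exact critic convergence]\label{thm:critic}
Under Assumption~\ref{as:value}, every solution of \eqref{eq:critic} is bounded and satisfies $\hat W_i(t)=W_i^*$ for $t\ge\theta$.
\end{theorem}

\begin{proof}
We have $B_j=(\hat W_i-W_i^*)^\top\Phi_j$. Hence $Y:=\alpha_i\|\hat W_i-W_i^*\|^2\le\sum_jB_j^2$. The power-sum inequalities give
\begin{align*}
\dot Y&=-2\alpha_i\chi_i\sum_j\big(|B_j|^{3/2}+|B_j|^{5/2}\big)\\
&\le-2\alpha_i\chi_i\big(Y^{3/4}+N_c^{-1/4}Y^{5/4}\big).
\end{align*}
The bound of Lemma~\ref{lem:fxt} equals $\theta$.
\end{proof}

\begin{remark}[Role of the critic]
This estimate is the zero-residual case of \cite[Thm.~3]{VuDoan}, whose hypotheses now hold by construction. Here, as there, the critic recovers a function that is already encoded in the cost. It is retained because \cite[Thm.~4]{VuDoan} also concerns the critic weights.
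\end{remark}

\section{Exact Fixed-Time Leader--Follower Consensus}

From time $2\theta$ on, neighbors exchange the signals $z_i$ and form
\[
\hat e_i:=\sum_ja_{ij}(z_i-z_j)+b_i(z_i-x_0).
\]
Each $z_i$ follows the critic-generated version of \eqref{eq:policy},
\begin{equation}\label{eq:z}
\dot z_i\in-\tfrac{\kappa_i}2\nabla\phi_i(\hat e_i)^\top\hat W_i-(\beta+\lambda_i)\Sgn(\hat e_i).
\end{equation}
The gain starts at $\lambda_i(2\theta):=\eta+|\hat e_i(2\theta)|/\theta$. It is doubled at each time $t<T$ at which $\theta|\hat e_i(t)|$ reaches $\lambda_i(T-t)^2$, and it is constant otherwise. Thus
\begin{equation}\label{eq:lambda}
\lambda_i(t)\ge\max\Big\{\eta,\frac{\theta|\hat e_i(t)|}{(T-t)^2}\Big\},\qquad 2\theta\le t<T .
\end{equation}
The weight in the cost \eqref{eq:cost} is $\beta_i:=\beta+\lambda_i$.

\begin{lemma}[Reference agreement]\label{lem:outer}
Under Assumptions~\ref{as:graph}, \ref{as:leader} and~\ref{as:value}, solutions of \eqref{eq:z} exist, all extend to $[2\theta,\infty)$, and each $z_i$ stays in $\X$. Each gain is doubled finitely often. For some $T^*<T$, we have $z_i=x_0$ on $[T^*,\infty)$ for all $i$.
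\end{lemma}

\begin{proof}
Between doublings, the right side of \eqref{eq:z} is upper semicontinuous with nonempty compact convex values. Solutions therefore exist and continue while they remain bounded \cite[\S7]{Filippov}. By Theorem~\ref{thm:critic} and Assumption~\ref{as:value}, almost everywhere,
\begin{equation}\label{eq:sign}
\hat e_{il}\ne0\quad\Longrightarrow\quad\sgn(\hat e_{il})\,\dot z_{il}\le-\beta-\lambda_i .
\end{equation}

Fix a coordinate $l$, and let $\bar x$ be its largest value in $\X$. For $y_i:=z_{il}-\bar x$, we have $(\mathcal Hy)_i\le\hat e_{il}$. Lemma~\ref{lem:max} and \eqref{eq:sign} give $\dot Y<0$ almost everywhere on $\{Y>0\}$. Since $Y(2\theta)=0$, it follows that $Y\equiv0$. The lower face is treated in the same way, so $z_i\in\X$. Thus $\hat e_i$ is bounded, and only finitely many doublings occur on each compact subinterval of $[2\theta,T)$.

Next take $y_i:=\pm(z_{il}-x_{0l})$, with the same sign for all $i$. Then $(\mathcal Hy)_i=\pm\hat e_{il}$. At the index supplied by Lemma~\ref{lem:max}, we have $\pm\hat e_{il}\ge Y>0$. By \eqref{eq:sign} and $|\dot x_0|\le\beta$, this index has $\dot y_i\le-\lambda_i$. Using \eqref{eq:lambda}, for almost every $t<T$ with $Y>0$,
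\begin{equation}\label{eq:Y}
\dot Y\le-\frac1{\bar q}\max\Big\{\eta,\frac{\theta Y}{(T-t)^2}\Big\}.
\end{equation}
The second entry of the maximum gives
\[
Y(t)\le Y(2\theta)\exp\Big[\frac1{\bar q}\Big(1-\frac\theta{T-t}\Big)\Big].
\]
Hence $Y(t)<\eta(T-t)/\bar q$ for some $t<T$. The first entry then forces $Y$ to reach zero strictly before $T$ and to stay there.

Applying this to all coordinates and both signs gives $z_i=x_0$ on some $[T^*,T)$. No doubling occurs there, so the solution continues through $T$ with constant gains. The bound $\dot Y\le-\eta/\bar q$ on $\{Y>0\}$ remains valid after $T$ and keeps $Y$ at zero.
\end{proof}

The complete controller consists of \eqref{eq:u} with stages S1--S3, the critic \eqref{eq:critic}, and the reference law \eqref{eq:z}. It uses neither $N$ nor any other global information about the graph.

\begin{theorem}[Exact fixed-time leader--follower consensus]\label{thm:main}
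Let Assumptions~\ref{as:graph}--\ref{as:value} hold, and fix $T,\Delta,\eta>0$. The following statements hold for all initial states, all initial critic weights and every admissible leader.

\emph{(i)} Suppose that the tests of each follower cover its drift. Then closed-loop solutions exist and all extend to $[0,\infty)$. Along each of them, the states, gains and inputs are bounded, and
\[
\hat W_i(t)=W_i^*\ \ (t\ge T/3),\qquad|\tilde x_i(t)|<\Delta\ \ (t\ge T).
\]

\emph{(ii)} Suppose that the tests of each follower $i$ are also sound for $f_i$ on $\Omega_i$. Then $x_i(t)\in\Omega_i$ for $t\ge2T/3$, and
\[
\tilde x_i(t)=0\qquad\text{for all }t\ge T\text{ and all }i .
\]
On $[2T/3,\infty)$ the inputs form an open-loop Nash equilibrium for the true dynamics: each $J_i$ is finite, and no change of $u_i$ alone, within the inputs of Theorem~\ref{thm:opt}, can lower it.

In particular, if $\F_i$ is certifiable on $\Omega_i$ with margin $\delta$ for each $i$, one choice of tests gives (i) and (ii) for all $f_i\in\F_i^{\delta/4}$. If each $\F_i$ has a norming curve, one choice gives (i) for all $f_i\in\Lip$ and (ii) for all $f_i\in\F_i$.
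\end{theorem}

\begin{proof}
(i) The critics and the signals $z_i$ do not depend on the follower states, so Theorem~\ref{thm:critic} and Lemma~\ref{lem:outer} apply. In particular, $z_i+h_i$ is bounded and Lipschitz. By Theorem~\ref{thm:cert}, follower $i$ enters S3 before $2\theta$, after finitely many laps. Its time axis thus splits into finitely many intervals of the kind treated in Lemma~\ref{lem:inner}. Part (a) of that lemma gives existence for all time and $\sup_t|s(t)|<\Delta$. Hence $x_i$, $g_i^\dagger(x_i)$, $\Gamma(s)$ and $u_i$ are bounded. For $t\ge T$ the reference is $x_0+h_i$, so $\tilde x_i=s$.

(ii) Throughout S3 the reference lies in $\Omega_i$, because $z_i\in\X$. Theorem~\ref{thm:cert} gives $s(t_{j_*})=0$ and \eqref{eq:margin}. By Lemma~\ref{lem:inner}(c), $s\equiv0$ on $[t_{j_*},\infty)$. Thus $x_i=z_i+h_i\in\Omega_i$ for $t\ge2\theta$, and $\tilde x_i=0$ for $t\ge T$.

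On $[2\theta,\infty)$ we now have $e_i=\hat e_i$ and $v_i=\dot z_i$. The true velocity therefore satisfies \eqref{eq:policy}, and equality holds in \eqref{eq:value}. The value is finite, because $w_i$ is bounded and equals $\dot x_0$ after $T$. If the other input signals are held fixed, a change of $u_i$ leaves the other trajectories, and hence $w_i$, unchanged. The right side of \eqref{eq:value} is then unchanged, whichever weight $\beta_i$ is used. This proves the Nash property.

The last assertions follow from Lemma~\ref{lem:tests}.
\end{proof}

\begin{remark}[Comparison with the practical result]
Take $\F_i=\mathcal N(\sigma_i,\bar\varepsilon_i)$. Part (ii) gives zero error whenever the residual on $\Omega_i$ is at most $\bar\varepsilon_i$, however large the weights are. If the residual is larger, the same controller gives the prescribed accuracy $\Delta$. Neither conclusion assumes excitation, replay informativity, error-state sufficiency, confinement or a priori Lyapunov bounds. In \cite{VuDoan}, the residual constant contains terms $\Delta_{c_i}$ that remain positive even when all approximation errors vanish. In return, our input is discontinuous and the passing test needs exact measurements. The followers also explore even if they start in consensus, so the theorem asserts convergence and not Lyapunov stability.
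\end{remark}

\subsection{Necessity of Certifiability}

In this subsection the offsets are constant, so $\Omega_i=\X+h_i$. Fix an initial state and a family of drift tuples. A \emph{controller} assigns to each tuple and each admissible leader a nonempty set of \emph{runs}. A run consists of the leader path, follower states, inputs and internal variables on $[0,\infty)$, and it satisfies \eqref{eq:plant}. The controller may be centralized, time varying or infinite dimensional.

\begin{definition}[Causality and finite authority]
A controller is \emph{causal} if the following holds. Suppose that the restriction of a run to $[0,t]$ also satisfies \eqref{eq:plant} for a second tuple and agrees with a second leader. Then this restriction extends to a run for the second tuple and leader.

The controller has \emph{finite authority} at time $t$ along a run, with constants $\tau,U>0$, if every run that agrees with it on $[0,t]$ and is in consensus on $[t,t+\tau]$ has $|u_i|\le U$ almost everywhere on $[t,t+\tau]$, for all $i$.
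\end{definition}

Finite authority holds for every finite-dimensional dynamic feedback whose vector field and output map are locally bounded functions of time and the states. It rules out infinite gain at zero error and instantaneous cancellation of the drift through a measurement of $\dot x_i$.

\begin{theorem}[Characterization]\label{thm:iff}
Let Assumptions~\ref{as:graph}--\ref{as:value} hold with constant offsets, and let $\F_1,\dots,\F_N\subset\Lip$ be arbitrary nonempty classes. The following are equivalent.

\emph{(a)} Each $\F_i$ is certifiable on $\Omega_i$.

\emph{(b)} For some $\delta>0$ and every $T>0$, there are tests for which the distributed controller yields all conclusions of Theorem~\ref{thm:main}(i) and (ii) whenever $f_i\in\F_i^\delta$.

\emph{(c)} For some $\delta,T>0$ and some initial state, there is a causal controller for $\prod_i\F_i^\delta$ whose runs are all in consensus on $[T,\infty)$, and which has finite authority at $T$ along every run.

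\emph{(d)} For some $\delta>0$ and some initial state, there is a causal controller for $\prod_i\F_i^\delta$ with two properties. Each tuple $f$ has a time $T_f$ after which all its runs, for all admissible leaders, are in consensus. Along each run, the controller has finite authority at all large times, with constants independent of the time.
\end{theorem}

Statement (d) shows that, when authority stays bounded, nothing is gained by letting the settling time depend on the plant.

\begin{proof}
A margin may be decreased, so (a) implies (b) by Theorem~\ref{thm:main}.

Assume (b). The distributed controller is causal, because its law involves only past and present signals and every partial solution extends. For $t\ge T$, the history fixes $\hat f$ and $k$, and $z_i=x_0$ in every continuation. In consensus $s=0$, so \eqref{eq:u} gives
\[
|u_i|\le|g_i^\dagger|_{\Omega_i}\big(\beta+|\hat f|_{\Omega_i}+k\big).
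\]
This proves (c) and (d).

Now assume (c) or (d). Fix drifts $f_j\in\F_j$ and an index $i$. For $\xi\in\X$, choose a run with these drifts and the resting leader $x_0\equiv\xi$. In this run $x_i$ is locally absolutely continuous and eventually constant. Its path has finite length, so its range $K_\xi$ is the image of a curve. Let $\tau_\xi,U_\xi$ be the authority constants of the run, taken at $T$ in case (c) and at all large times in case (d).

Let $f'\in\F_i$ satisfy $|f'-f_i|_{K_\xi}\le\delta$. The drift
\[
f'':=f'-\sat_\delta(f'-f_i)
\]
belongs to $\F_i^\delta$ and equals $f_i$ on $K_\xi$. The chosen run therefore also satisfies \eqref{eq:plant} when $f_i$ is replaced by $f''$. In case (c), put $t:=T$. In case (d), take $t$ beyond the settling time of the modified tuple and large enough for $\tau_\xi,U_\xi$ to apply.

Let $y\in\X$ with $|y-\xi|<\beta\tau_\xi/2$. Consider the leader that rests at $\xi$ until $t$, moves to $y$ at constant velocity in time $\tau_\xi/2$, and then rests. It is admissible. By causality, the chosen run on $[0,t]$ extends to a run for this leader and the modified tuple. The extension is in consensus from $t$ on. Thus $x_i\equiv y+h_i$ on $[t+\tau_\xi/2,t+\tau_\xi]$, and almost everywhere on this interval
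\[
f''(y+h_i)=-g_i(y+h_i)u_i,\qquad|u_i|\le U_\xi .
\]
Consequently,
\begin{equation}\label{eq:local}
|f'(y+h_i)|\le\delta+|g_i|_{\Omega_i}U_\xi .
\end{equation}

Neither $\tau_\xi$ nor $U_\xi$ depends on $f'$. Finitely many of the open sets $\{y:|y-\xi|<\beta\tau_\xi/2\}$ cover $\X$. Join the corresponding paths $K_\xi$ by segments into one curve $\gamma$. Let $M$ be the largest of the corresponding bounds in \eqref{eq:local}. Then \eqref{eq:cert} holds for $f=f_i$. Since $i$ and $f_i\in\F_i$ were arbitrary, (a) follows.
\end{proof}

Since $\Lip^\delta=\Lip$, Proposition~\ref{prop:ex} shows that unrestricted drifts satisfy these equivalent statements if and only if $n=1$. The obstruction for $n\ge2$ persists when the leader is known in advance and $f_i(0)=0$, as in \cite{VuDoan}.

\begin{proposition}[A known leader]\label{prop:known}
Let Assumptions~\ref{as:leader} and~\ref{as:plant} hold with constant offsets. Fix $T>0$ and one admissible leader whose path is injective and has infinite length. No causal controller with finite authority at every $t\ge T$, along every run, keeps all runs in consensus on $[T,\infty)$ for all smooth drifts with $f_i(0)=0$.
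\end{proposition}

For $n\ge2$, a suitably scaled and translated orbit spiraling onto a planar limit cycle is such a leader.

\begin{proof}
Suppose that such a controller exists, and take a run with zero drifts. Put $r:=x_0+h_1$ and $K:=x_1([0,T])\cup\{0\}$. The compact set $K$ has finite one-dimensional Hausdorff measure, whereas $r([T,\infty))$ has infinite measure. Hence $r(t')\notin K$ for some $t'>T$. Let $\tau,U$ be the authority constants at $t'$, and choose $t''\in(t',t'+\tau)$ with $r(t'')\notin K$.

By injectivity, $r(t'')$ lies outside the compact set $K\cup r([T,t'])$. Take a smooth $f_1$ that vanishes on this set and has $|f_1(r(t''))|>\beta+|g_1|_{\Omega_1}U$. By causality, the run on $[0,t']$ extends to a run for this drift. Consensus and \eqref{eq:plant} give $|f_1(r(t))|\le\beta+|g_1|_{\Omega_1}U$ almost everywhere on $[t',t'+\tau]$. This contradicts continuity at $t''$.
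\end{proof}

Every smooth drift has a finite residual on $\Omega_i$. Thus, for $n\ge2$ and within this class of controllers, it is not enough to know that the residual is bounded.

\subsection{Consensus Without Probing}

For analytic data, a short arc of the leader's own path can replace the test curves. Time-varying offsets are again allowed.

\begin{proposition}[Analytic case]\label{prop:analytic}
Let Assumptions~\ref{as:graph}--\ref{as:value} hold, and let $f_i\in\mathcal N(\sigma_i,\bar\varepsilon_i)$ on $\Omega_i$, with $\sigma_i$ and $\bar\varepsilon_i$ known. Suppose that $t\mapsto\sigma_i(x_0(t)+h_i(t))$ is real analytic on $(0,\infty)$. Then a distributed controller without test curves achieves consensus on $[4T/3,\infty)$ from every initial state, with bounded gains and inputs along each solution.
\end{proposition}

\begin{proof}
Use the references of S1 and S3, with $r=x^\circ$ on $[\theta,2\theta]$. Set $\hat f=0$ throughout and $k=0$ until $T$. By Lemma~\ref{lem:outer}, $r=x_0+h_i$ from $T$ on. Starting at $T$, run laps of lengths $\tau_j$ along this reference, with $k=4\Delta/\tau_j$ on both halves. The drift is bounded on the $\Delta$-neighborhood of $\Omega_i$. By Lemma~\ref{lem:inner}(b), some lap is therefore passed before $T+\theta$.

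Let $I$ be the second half of the first passed lap, and let $k_*$ be its gain. Let $W$ satisfy $|f_i-W^\top\sigma_i|_{\Omega_i}\le\bar\varepsilon_i$. Lemma~\ref{lem:inner}(d) gives $|W^\top\sigma_i(r(t))|\le k_*+\bar\varepsilon_i$ on $I$. Choose finitely many of the vectors $\sigma_i(r(t))$, $t\in I$, that span all of them, and make these the columns of a matrix $S$.

A vector orthogonal to the columns is orthogonal to $\sigma_i(r(t))$ on $I$, and hence for all $t\ge T$ by analyticity. So $\sigma_i(r(t))=SS^\dagger\sigma_i(r(t))$, and
\[
|f_i(r(t))|\le\bar\varepsilon_i+(k_*+\bar\varepsilon_i)\,|S^\dagger\sigma_i(r(t))|_1,\qquad t\ge T .
\]
After the passed lap, let $k(t)$ be this bound plus $\eta$. It is known to the follower, continuous and bounded. Lemma~\ref{lem:inner}(c) gives $s\equiv0$, and boundedness follows as in Theorem~\ref{thm:main}.
\end{proof}

The leader may be at rest here, and the weights need not be identifiable.

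\subsection{Example}

We check the hypotheses for the four-follower network simulated in \cite{VuDoan}; no numerical experiment is reported. Its graph is a directed chain rooted at the leader, and $g_i=I_3$. Its helical leader is admissible with $\beta=0.02$ and
\[
\X=[0,1.65]\times[-0.17,0.17]\times[-0.17,0.368].
\]
The function $V_i^*=\frac12\|e_i\|^2$ and the nine monomials of its critic satisfy Assumption~\ref{as:value}. Each drift component is a linear combination of the six functions
\begin{gather*}
\tanh(x_1+x_2),\quad x_1^3,\quad\sin(x_2+x_3),\\
x_1x_2,\quad x_3/(1+x_3^2),\quad\tanh(x_1x_3).
\end{gather*}
Let all $18$ coefficients of each follower be arbitrary, and add any locally Lipschitz residual of size at most $\bar\varepsilon$ on $\Omega_i$. Theorem~\ref{thm:main} and Remark~\ref{rem:id} give exact formation tracking from any chosen time $T$, with final gain $k=7\bar\varepsilon+\eta$. Proposition~\ref{prop:analytic} also applies.

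\section{Conclusion}

For first-order fully actuated followers with constant offsets, causal controllers of finite authority can achieve exact fixed-time consensus, robustly to small drift perturbations, precisely when the drift classes are certifiable. In that case a fully distributed inverse-optimal controller meets any deadline, from every initial state and on every rooted digraph. Neural models with unrestricted output weights and a known residual bound are included. For arbitrary locally Lipschitz drifts, the controller for such a model attains any prescribed accuracy. The analysis assumes exact measurements and unsaturated inputs. The corresponding characterizations under noise, saturation or higher relative degree are left open.

\appendices

\section{Proof of Proposition~\ref{prop:ex}(b)}\label{app:analytic}

The argument is in the spirit of the Bernstein inequalities for analytic families in \cite{Roytwarf}. It uses two classical facts \cite[Ch.~II]{Gunning}. First, the ring of holomorphic germs at a point $\zeta_0$ is Noetherian. The second is Cartan's division theorem with bounds. Let $G_1,\dots,G_L$ be holomorphic on a neighborhood $\mathcal U$ of $\zeta_0$. Then there are a neighborhood $\mathcal U'\subset\mathcal U$ of $\zeta_0$ and a constant $A$ with the following property. Every bounded holomorphic $G$ on $\mathcal U$ whose germ lies in the ideal generated by the $G_l$ can be written as $G=\sum_la_lG_l$ on $\mathcal U'$, with $|a_l|\le A\sup_{\mathcal U}|G|$.

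Put $F(x,\zeta):=c^\top\sigma(x,\omega)$, where $\zeta=(c,\omega)$. Let $Z:=\{c:\|c\|=1\}\times\Theta$, and fix $\zeta_0\in Z$. Since $\Omega$ is compact, there is a complex polydisc $\mathcal U$ about $\zeta_0$ on which all the functions $F(x,\cdot)$, $x\in\Omega$, are holomorphic and bounded by one constant $B$. By the Noetherian property, the ideal of their germs is generated by finitely many of them, say $F(\xi_l,\cdot)$ with $\xi_l\in\Omega$. The division theorem gives
\[
|F(x,\zeta)|\le AB\sum_l|F(\xi_l,\zeta)|,\qquad x\in\Omega,\ \zeta\in\mathcal U' .
\]

Cover the compact set $Z$ by finitely many such neighborhoods, and collect their points $\xi_l$ in a finite set $\Xi\subset\Omega$. By homogeneity in $c$, some $C_0$ satisfies
\[
|c^\top\sigma(\cdot,\omega)|_\Omega\le C_0\,|c^\top\sigma(\cdot,\omega)|_\Xi,
\qquad c\in\R^P,\ \omega\in\Theta .
\]
Apply this to each column of $W$. Every $f$ in the class then satisfies $|f|_\Omega\le C_0(|f|_\Xi+\bar\varepsilon)+\bar\varepsilon$. Hence any curve through $\Xi$ is norming. \qed

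\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

The right side of \eqref{eq:s} is upper semicontinuous on $I\times\{|s|<\Delta\}$, with nonempty compact convex values. Solutions therefore exist and continue while $s$ stays in a compact subset of $\{|s|<\Delta\}$ \cite[\S7]{Filippov}. The derivative of $|s_l|$ is zero almost everywhere on $\{s_l=0\}$. Almost everywhere on $\{s_l\ne0\}$,
\begin{equation}\label{eq:sl}
\frac{d}{dt}|s_l|\le|d(r+s)|-k-\frac{|s_l|}{\Delta-|s_l|},
\end{equation}
and the first term on the right is at most $D$.

The right side of \eqref{eq:sl} is negative when $|s_l|>\Delta D/(1+D)$. This proves (a) and the extension to $I$. Under the hypothesis of (b), it is at most $-k/2$. Since $|s_l(t_0)|<\Delta$, (b) follows.

For (c), let $t^*$ be the supremum of the times $t$ with $s\equiv0$ on $[t_0,t]$. Suppose that $t^*$ is not the right end of $I$. By continuity, $s(t^*)=0$ and $|d(r+s)|<k$ on a short interval starting at $t^*$. By \eqref{eq:sl}, every $|s_l|$ is nonincreasing there, which contradicts the choice of $t^*$.

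Finally, if $s\equiv0$, then \eqref{eq:s} gives $d(r(t))\in k(t)[-1,1]^n$ almost everywhere. Continuity extends this to all of $I$ and proves (d). \qed

\end{document}
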